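\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{On the sample size of the nonlinear sampling Kaczmarz--Motzkin method at roots of mixed multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear sampling Kaczmarz--Motzkin (NSKM) method when the equations vanish to different orders at the solution, and show that a larger sample then slows the method down. First, we bound the number of iterations in terms of the sample size $\beta$ and the multiplicities. The bound is a minimum of powers of $\log(1/\varepsilon)$ divided by hypergeometric probabilities. Then we prove two lower bounds. On almost every square system made of unequal powers of regular equations, the asymptotic mean square rate decays exponentially in $\beta$, and a single double equation among $m-1$ simple ones destroys linear convergence for $3\le\beta<m/2$. The proof uses a non-archimedean absolute value. On an explicit well-conditioned system, the iteration bound is attained up to constants independent of the dimension, the sample size and the accuracy, apart from a shift by one in the thresholds for $\beta$ when simple equations are present.
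\end{abstract}

\section{Introduction}

Consider a consistent system of nonlinear equations
\begin{equation}\label{sys}
f_i(x)=0,\qquad i=1,\dots,m,\qquad x\in\R^n,
\end{equation}
in which $f_i$ vanishes to order $p_i$ on its zero set. We call $p_i$ the multiplicity of the $i$th equation. The chained Powell singular function, for example, has equally many simple and double equations. As soon as some $p_i$ exceeds one, the Jacobian has a zero row at the solution.

The nonlinear Kaczmarz methods of Wang et al.\ \cite{WLBG} apply a Newton step to one equation at a time. Adapting the method of De Loera, Haddock and Needell \cite{DHN} for linear inequalities, Zhang, Bao, Li and Wang \cite{ZBLW} introduced the NSKM method, which samples $\beta$ equations and uses the one with the largest residual. Zhang, Li and Tang \cite{ZLT} proposed the same method. Both papers prove linear convergence under the tangential cone condition and a rank condition. As in the linear theory \cite{DHN,HM}, their bounds for $\beta>1$ are never worse than those for $\beta=1$. For convex components, Gower, Lorenz and Winkler \cite{GLW} analyzed selection with fixed probabilities, and Gao and Chen \cite{GC} obtained linear rates under nondegeneracy conditions. Singular systems are common test problems for greedy methods \cite{ZBLW,JBXL,DWZ}, and both test problems in \cite{ZBLW} contain double equations. For such equations \cite{ZBLW} provides a descent inequality but no rate, and we know of no earlier result on the effect of $\beta$.

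There is a reason to expect an effect. At distance $\delta$ from the solution, a simple equation typically has a residual of order $\delta$ and a double equation one of order $\delta^2$. The double equation is therefore neglected whenever the sample also contains a simple one. For linear systems, Nutini et al.\ \cite{Nut} showed how the guarantee for the maximal residual rule depends on the row norms. That dependence disappears after normalization, whereas here the imbalance grows without bound as $\delta\to0$.

In this paper, we determine what this neglect costs. Let $q_1>\dots>q_r$ be the distinct multiplicities, let $N_l$ be the number of equations with $p_i\ge q_l$, and put
\[
\pi_l=\binom{N_l}{\beta}\Big/\binom{m}{\beta}.
\]
With a condition number $\kappa$ defined below, Theorem \ref{upper} bounds the expected number of iterations for accuracy $\varepsilon$ by a constant times
\begin{equation}\label{law}
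\min_{1\le l\le r}\ \frac{\big(\kappa^2\log(1/\varepsilon)\big)^l}{\pi_l}.
\end{equation}
Theorem \ref{generic} shows that the exponentially small factor $\pi_1$ governs the mean square rate on almost every square system of the form $f_i=h_i^{p_i}$, however the equations are scaled. Theorem \ref{sharp} gives a system on which the whole of \eqref{law} is attained, with $N_l+1$ in place of $N_l$ if there are simple equations. The power of $\log(1/\varepsilon)$ in \eqref{law} is eventually the number of distinct values among the $\beta$ largest multiplicities.

When $\beta=m$ and the $|f_i|$ are convex, NSKM is Polyak's subgradient method for $\max_i|f_i|$. The general error bound theory (see \cite{Wang}) then gives a number of iterations polynomial in $1/\varepsilon$. Powers of a logarithm arise in gradient methods that are designed to alternate short and long steps, such as those of Kelner et al.\ \cite{Kel} and of Davis, Drusvyatskiy and Jiang \cite{DDJ}. The terms with $l\ge2$ in \eqref{law} come from a similar nesting, which here is produced by the selection rule and is switched on by the sample size.

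Section \ref{s2} recalls the method and proves the upper bounds. Section \ref{s3} proves the two lower bounds. Section \ref{s4} treats the test problems of \cite{ZBLW}, and Section \ref{s5} concludes.

We write $\|\cdot\|$ for the Euclidean norm and regard gradients as column vectors. We set $q=q_1$, $I_l=\{i:p_i=q_l\}$ and $J_l=I_l\cup\dots\cup I_r$. All $p_i$ are positive integers, and a term of \eqref{law} with $\pi_l=0$ is infinite. Note that $\pi_r=1$.

\section{The NSKM method at roots of mixed multiplicity}\label{s2}

\subsection{The NSKM method}

At step $k$, the method draws a uniformly random set $\tau_k\subset\{1,\dots,m\}$ of size $\beta$. It selects the index $i=i_k\in\tau_k$ with the largest residual $|f_i(x_{k-1})|$, taking the smallest index in a tie, and sets
\begin{equation}\label{step}
x_k=x_{k-1}-\frac{f_i(x_{k-1})}{\|\nabla f_i(x_{k-1})\|^2}\nabla f_i(x_{k-1}).
\end{equation}
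If $f_i(x_{k-1})=0$, then $x_k=x_{k-1}$. We call this a step on $i$. Let $P_i=P_i(x)$ be the probability of selecting $i$ at the point $x$, and let $P(I)=\sum_{i\in I}P_i$. The index ranked $s$th from the bottom is selected with probability $\binom{s-1}{\beta-1}/\binom m\beta$. Hence, as in \cite{DHN},
\begin{equation}\label{mono}
|f_j(x)|>|f_i(x)|\quad\Longrightarrow\quad P_j\ge P_i .
\end{equation}

\subsection{Convergence analysis}

Let $\mathscr B$ be a closed ball of radius at most one around a solution $x^*$. A larger ball can be reduced to this case by rescaling $x$. Put
\[
S_i=\{x\in\mathscr B:f_i(x)=0\},\qquad d_i(x)=\dist(x,S_i),\qquad D_l(x)=\dist\Big(x,\bigcap_{i\in J_l}S_i\Big).
\]
Thus $D_1$ is the distance to the solution set. Let $K_\varepsilon$ be the first $k$ with $D_1(x_k)\le\varepsilon$.

\begin{assumption}\label{A1}
The $f_i$ are continuously differentiable, $x_0\in\mathscr B$, and there are $0\le\eta<\frac12$, $0<\mu\le1$ and $\kappa\ge1$ such that the following hold on $\mathscr B$.
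\begin{itemize}
\item[(i)] Each $f_i$ is either nonnegative and convex, or satisfies the tangential cone condition
$|f_i(x)-f_i(z)-\langle\nabla f_i(x),x-z\rangle|\le\eta|f_i(x)-f_i(z)|$.
\item[(ii)] $\mu d_i^{p_i}\le|f_i|\le\mu^{-1}d_i^{p_i}$ and $\|\nabla f_i\|\le\mu^{-1}d_i^{p_i-1}$.
\item[(iii)] $D_l^2\le\frac{\kappa^2}{m}\sum_{i\in J_l}d_i^2$ for $l=1,\dots,r$.
\end{itemize}
\end{assumption}

Condition (i) is the mixed hypothesis of \cite[Corollary 2]{ZBLW}, and (ii) specifies the multiplicities. Condition (iii) is linear regularity. It holds for some $\kappa$ whenever the zero sets are affine. The first lemma is the descent inequality of \cite{WLBG,ZBLW}, written in terms of distances.

\begin{lem}\label{descent}
Let $\theta=(1-2\eta)\mu^4$. A step on $i$ takes $x\in\mathscr B$ to a point $x^+\in\mathscr B$, and
\[
D_l(x^+)^2\le D_l(x)^2-\theta d_i(x)^2\qquad\text{whenever } i\in J_l .
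\]
\end{lem}

\begin{proof}
We may assume $f_i(x)\ne0$. For $z\in S_i$, both alternatives in (i) give $f_i(x)\langle\nabla f_i(x),x-z\rangle\ge(1-\eta)f_i(x)^2$. So the step is defined, and by (ii),
\[
\|x^+-z\|^2\le\|x-z\|^2-(1-2\eta)\frac{f_i(x)^2}{\|\nabla f_i(x)\|^2}\le\|x-z\|^2-\theta d_i(x)^2 .
\]
Take $z=x^*$, and then take a nearest point of $\bigcap_{j\in J_l}S_j$.
\end{proof}

\begin{lem}\label{compare}
At every point of $\mathscr B$, if $p_j\le p_i$ and $|f_j|\le|f_i|$, then $d_i\ge\mu^2d_j$. Moreover,
\begin{equation}\label{gain}
\sum_{j\in J_l}P_jd_j^2\ge\frac{\mu^4}{2\kappa^2}P(I_l)D_l^2,\qquad l=1,\dots,r.
\end{equation}
\end{lem}

\begin{proof}
Since $d_j\le1$, we have $\mu d_j^{p_i}\le|f_j|\le|f_i|\le\mu^{-1}d_i^{p_i}$, which gives the first claim. Together with \eqref{mono}, it shows that
\[
P_id_j^2\le P_jd_j^2+\mu^{-4}P_id_i^2\qquad(i\in I_l,\ j\in J_l).
\]
Sum over $i$ and $j$. By (iii), the left side is at least $mP(I_l)D_l^2/\kappa^2$. The right side is at most $2m\mu^{-4}\sum_{j\in J_l}P_jd_j^2$.
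\end{proof}

\begin{thm}\label{upper}
Under Assumption \ref{A1}, for every $1\le\beta\le m$,
\begin{equation}\label{linear}
\E D_1(x_k)^2\le\Big(1-\frac{\theta\mu^4}{\kappa^2}\,\frac{m\pi_1}{N_1}\Big)^kD_1(x_0)^2 .
\end{equation}
Moreover, if $0<\varepsilon\le1/(2\kappa)$ and $L=\log(1/\varepsilon)$, then
\begin{equation}\label{count}
\E K_\varepsilon\le C\min_{1\le l\le r}\frac{(\kappa^2L)^l}{\pi_l},
\end{equation}
where $C$ depends only on $\eta$, $\mu$ and $q$.
\end{thm}

\begin{proof}
Generate the sample by drawing a uniform index $j$ and then $\beta-1$ other indices. Given $j$, the others all belong to $I_1$ with probability at least $\binom{N_1-1}{\beta-1}/\binom{m-1}{\beta-1}=m\pi_1/N_1$. In that event the selected index $i$ has $d_i\ge\mu^2d_j$, by Lemma \ref{compare}. Averaging over $j$ and using Lemma \ref{descent} and (iii), we obtain \eqref{linear}.

For \eqref{count}, put $t=\mu^2\varepsilon^{2q}$ and $\Phi_l=\log(1+D_l^2/t^2)$, so that $0\le\Phi_l\le CL$. By Lemma \ref{descent}, a step on $j\in J_l$ does not increase $\Phi_l$. If $D_l\ge t$, it decreases $\Phi_l$ by at least $\theta d_j^2/(2D_l^2)$. Any other step increases $\Phi_l$ by at most $CL$.

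Fix $k$ and stop at time $T=\min\{K_\varepsilon,k\}$. Let $M_l$ be the number of steps on $I_l$ up to this time. Write $M_l=M_l'+M_l''$, where $M_l'$ counts those taken from a point with $D_l\ge t$. The decreases of $\Phi_l$ at steps on $J_l$ sum to at most $CL(1+M_1+\dots+M_{l-1})$. At a point with $D_l\ge t$, their conditional expectation is at least $\theta\mu^4P(I_l)/(4\kappa^2)$, by \eqref{gain}. Therefore
\[
\E M_l'\le C\kappa^2L\,(1+\E M_1+\dots+\E M_{l-1}).
\]

Now consider a point with $D_l<t$ and $D_1>\varepsilon$. Every $i\in I_l$ has $|f_i|<\mu\varepsilon^{2q}$, while every $j$ with $d_j\ge\varepsilon^2$ has $|f_j|\ge\mu\varepsilon^{2q}$. By \eqref{mono}, each such $j$ has $P_j\ge P(I_l)/m$. Using (iii) and $\varepsilon\le1/(2\kappa)$, we get
\[
\sum_{j=1}^mP_jd_j^2\ge P(I_l)\Big(\frac{D_1^2}{\kappa^2}-\varepsilon^4\Big)\ge\frac{3}{4\kappa^2}P(I_l)D_1^2 .
\]
Since $\Phi_1$ never increases, it follows that $\E M_l''\le C\kappa^2L$.

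Induction on $l\le r\le q$ now gives $\E(M_1+\dots+M_l)\le C(\kappa^2L)^l$. Each sample lies in $I_1\cup\dots\cup I_l$ with probability $\pi_l$, so $\pi_l\,\E T\le\E(M_1+\dots+M_l)$. Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{remark}\label{rem}
(1) Suppose that $f_i(x)=\langle a_i,x-x^*\rangle^{p_i}$, where the $a_i$ are the unit rows of an invertible matrix with smallest singular value $\sigma$. A step on $i$ then reduces $\|x-x^*\|^2$ by $(2p_i-1)d_i^2/p_i^2\ge d_i^2/q$, and the first claim of Lemma \ref{compare} holds with $d_i\ge d_j$. The same proof gives \eqref{linear} with the factor $1-\sigma^2\pi_1/(qN_1)$.

(2) The maximum distance rule of \cite{ZLT} selects the sampled index with the largest $|f_i|/\|\nabla f_i\|$, read as zero when $f_i=0$. By the proof of Lemma \ref{descent}, it reduces $D_1^2$ by at least $\theta d_j^2$ for every sampled $j$. It therefore has the factor $1-\theta/\kappa^2$ for every $\beta$, at the price of $\beta$ gradient norms per step.
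\end{remark}

\section{Lower bounds for the NSKM method}\label{s3}

We first show that the loss in \eqref{linear} occurs on typical systems. We then show that \eqref{count} is sharp.

\subsection{Lower bound I: almost every system}

\begin{assumption}\label{A2}
We have $m=n$ and $r\ge2$, and the following hold.
\begin{itemize}
\item[(i)] Near $x^*$, $f_i=h_i^{p_i}$, where $h_i$ is continuously differentiable, $h_i(x^*)=0$, and $\nabla h_i(x^*)=w_ia_i$ with $w_i>0$ and $\|a_i\|=1$.
\item[(ii)] The numbers $g_{ij}=\langle a_i,a_j\rangle$, $i<j$, are algebraically independent over $\mathbb Q$.
\end{itemize}
\end{assumption}

Condition (ii) holds for almost every Jacobian $h'(x^*)$. Indeed, a nonzero rational polynomial in the $g_{ij}$ is a nonzero analytic function on a product of spheres, and there are countably many such polynomials. The condition implies that $G=(g_{ij})$ is invertible and has no zero entry.

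In this subsection we take $x^*=0$ and put
\[
N=N_1,\qquad \rho=\binom{N}{\beta-1}\Big/\binom m\beta .
\]
We consider two ranges of the sample size:
\begin{itemize}
\item[(a)] $\beta<N$ and $2\beta<m$;
\item[(b)] $r=2$ and $N+2\le\beta\le(m-N)/2$, in which case $\rho=0$.
\end{itemize}
In case (a), let $O=\{o\}$ for a fixed $o\in I_1$. In case (b), let $O=I_1$. Let $I$ be the complement of $O$. In both cases $|I|\ge2\beta$ and $\rho<1$.

The aim is to keep the equations in $O$ from being selected. The difficulty is that the competing residuals may be small because of cancellation. To control this, put $u_i=h_i/w_i$. As $x\to0$, a step on $i$ satisfies
\begin{equation}\label{lin}
x^+=x-\frac{u_i(x)}{p_i}\big(a_i+o(1)\big),\qquad
u_j(x^+)=u_j(x)-\frac{u_i(x)}{p_i}\big(g_{ij}+o(1)\big).
\end{equation}
Accordingly, a \emph{model step} on $i\in I$ acts on $v\in\R^I$ by $v_j\mapsto v_j-g_{ij}v_i/p_i$ for all $j\in I$.

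In the next lemma an opponent chooses the index of each model step. Before a step, we may \emph{prescribe} a subset of $I$ of size $\beta$ from which the index must be chosen. Otherwise the step is \emph{free}. The proof borrows from Tits \cite{Tits} the device of changing the absolute value to force expansion.

\begin{lem}\label{game}
Suppose that $v\in\R^I$ has at least $\beta$ nonzero entries. By prescribing the first step and at most $\beta-1$ later ones, we can ensure that the first chosen entry is nonzero, that the vector never vanishes, and that before every free step all entries are nonzero except possibly the one chosen last.
\end{lem}

\begin{proof}
By (ii), the formula $|F|_*=2^{\deg F}$ for nonzero rational polynomials $F$ in the $g_{ij}$ defines a non-archimedean absolute value on the field that they generate. A non-archimedean absolute value extends to every larger field: use the Gauss norm along a transcendence basis, and then the extension theorem for algebraic extensions \cite[Chapter XII]{Lang}. Extend it to $\R$. Nonzero rationals have absolute value $1$, and $|g_{ij}|_*=2$ for $i\ne j$. Also $|y+z|_*\le\max\{|y|_*,|z|_*\}$, with equality if $|y|_*\ne|z|_*$.

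A \emph{run} is a maximal sequence of consecutive steps on one index. Suppose that a run on $i$ starts at $v$, with $b=|v_i|_*>0$, and put
\[
U=\{j:|v_j|_*\ge2b\},\qquad U'=\{j:|v_j|_*>2b\}.
\]
After $t\ge1$ steps of the run, the $j$th entry is $v_j-\big(1-(1-1/p_i)^t\big)g_{ij}v_i$. Hence the entries outside $U\cup\{i\}$ have absolute value exactly $2b$. Those in $U'$ keep their absolute values, and the remaining ones have absolute value at most $2b$.

For the first step, prescribe $\beta$ indices with the largest $|v_j|_*$. The first run then has $b>0$ and $|U|\le\beta-1$. After each step of a run with $U=U'$, all entries other than the $i$th have absolute value at least $2b$, and we leave the next step free. After the first step of a run with $U\ne U'$, prescribe a set disjoint from $U\cup\{i\}$. This is possible when $|U|\le\beta-1$, because $|I|\ge2\beta$.

In both cases the next run starts from an entry of absolute value at least $2b$. Its set $U$ is therefore contained in the present $U'$. So $|U|\le\beta-1$ persists, and at most $\beta-1$ runs have $U\ne U'$. The entries outside $U\cup\{i\}$ show that the vector never vanishes.
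\end{proof}

We now return to the NSKM method. To \emph{steer} it means to specify, after each history, which samples are allowed. At a prescribed step one sample is allowed. At a free step the allowed samples must have total probability at least $1-\rho$. Suppose that every allowed history of length $k$ has at most $n_0$ prescribed steps. By induction on $k$, the method then follows an allowed history with probability at least
\begin{equation}\label{steer}
\binom m\beta^{-n_0}(1-\rho)^k .
\end{equation}

Define $\|v\|_G^2=v^TG_{II}^{-1}v$ on $\R^I$ and $R(x)=\|u_I(x)\|_G$. A model step on $i$ reduces $\|v\|_G^2$ by $(2p_i-1)v_i^2/p_i^2$. If $\Pi$ is the orthogonal projector onto $\{a_i:i\in I\}^\perp$, then
\begin{equation}\label{RPi}
R(x)=\|x-\Pi x\|+o(\|x\|).
\end{equation}

\begin{lem}\label{window}
For every integer $W\ge2$ there are $\delta,\Gamma>0$ and $0<\zeta_-\le\zeta_+<1$ with the following property. From any point $x$ with
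\begin{equation}\label{far}
0<\|x\|\le\delta,\qquad R(x)^{q_2}\ge\Gamma\|x\|^{q},
\end{equation}
we can steer $W$ steps, at most $\beta+1$ of them prescribed, so that no index of $O$ is selected, $R$ stays below $2R(x)$, and its final value lies in $[\zeta_-R(x),\zeta_+R(x)]$.
\end{lem}

\begin{proof}
By compactness, it suffices to treat those $x$ for which $u_I(x)/R(x)$ lies in a small neighborhood of a given $v$ with $\|v\|_G=1$. There are finitely many sequences of at most $W$ indices in $I$. Take the neighborhood and $\delta$ small. By \eqref{lin}, along each of these sequences the iterates $z$ satisfy $\|z\|\le2\|x\|$, and $u_I(z)/R(x)$ is as close as we wish to the model vector started at $v$. In particular, we can find $c>0$ such that, for $j\in I$,
\[
|h_j(z)|\ge cR(x)\quad\Longleftrightarrow\quad\text{the $j$th model entry is nonzero}.
\]
If $j\notin I_1$ has a nonzero model entry, its residual is thus at least $(cR(x))^{q_2}$. For $\Gamma$ large, this exceeds every residual in $I_1$, since those are $O(\|x\|^q)$.

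Suppose first that $v$ has fewer than $\beta$ nonzero entries. Prescribe a sample consisting of an index $j$ with $v_j\ne0$ and $\beta-1$ further indices of $I$ having the largest multiplicity that occurs in $I$. Such indices exist in both (a) and (b). The selected index $i$ has $|h_i|\ge|h_j|$, so $v_i\ne0$. After this step all the formerly zero model entries are nonzero, and there are more than $\beta$ of them.

Now follow Lemma \ref{game}. At a free step, let $i$ be the index selected last, and forbid the samples that meet $O$ and lie in $I_1\cup\{i\}$. There are at most $\binom N{\beta-1}$ of these in case (a), and none in case (b). Every other sample either misses $O$ or contains an index outside $I_1$ with a nonzero model entry. So no index of $O$ is selected. The model norm never increases, and its finitely many possible final values lie strictly between $0$ and $1$. This gives the claims about $R$.
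\end{proof}

\begin{thm}\label{generic}
Suppose that Assumption \ref{A2} holds and that $\beta$ satisfies (a) or (b). Then for almost every $y\in\R^n$ and all sufficiently small $t>0$, the NSKM method started at $x_0=x^*+ty$ satisfies
\[
\liminf_{k\to\infty}\big(\E\|x_k-x^*\|^2\big)^{1/k}\ge1-\binom{N}{\beta-1}\Big/\binom m\beta .
\]
In case (b), therefore, it does not converge linearly in mean square.
\end{thm}

The proof uses only trajectories that stay near $x^*$, so the iteration may be defined arbitrarily elsewhere.

\begin{proof}
Let $\mathscr K=\{x\ne0:\|\Pi x\|\ge\lambda\|x\|,\ R(x)\ge\lambda\|x\|\}$. If $\Pi y\ne0$ and $\Pi y\ne y$, then $ty\in\mathscr K$ for small $\lambda$ and $t$, by \eqref{RPi}. Fix $W$. We steer one \emph{cycle}, in two phases, from a point $x\in\mathscr K$ of small norm $s$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to0$ with $W$ and $\lambda$ fixed, uniformly in $x$ and in the allowed history.

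\emph{First phase.} Apply Lemma \ref{window} repeatedly while \eqref{far} holds, and call each application a window. The value of $R$ decreases geometrically from window to window, and each step has length at most a constant times $R$. So the whole path has length $O(s)$. Since $\Pi a_i=0$ for $i\in I$, \eqref{lin} shows that the projections of the iterates remain $\Pi x+o(s)$. Their norms therefore stay between $\lambda s/2$ and $O(s)$.

It follows that the second inequality in \eqref{far} eventually fails. At that time $R^{q_2}=O(s^q)$, and hence $R=o(s)$. Initially $R\ge\lambda s$, and each window multiplies $R$ by at least $\zeta_-$. Thus the number of windows tends to infinity as $s\to0$. By \eqref{RPi}, the phase ends at a point $\Pi x+o(s)$. At every such point,
\begin{equation}\label{big}
\max_{i\in O}|h_i|\ge c\|\Pi x\|,\qquad \max_{i\in I}|h_i|=o(s),
\end{equation}
where $c>0$ depends only on $h'(0)$.

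\emph{Second phase.} In case (a), prescribe a sample in $I_1$ that contains $o$. By \eqref{big}, $o$ is selected. In case (b), prescribe samples containing an index of largest overall residual until an index of $O$ is selected. Each intervening step uses the largest $|h_i|$ in $I$, so it reduces $R$ by a fixed factor. By \eqref{big}, such a step is possible only while $R^{q_2}$ is at least a fixed multiple of $s^q$. Hence there are $O(1)$ of these steps, and together they move the point by $o(s)$.

In both cases the cycle ends with a step on an index $i\in O$ at which the first maximum in \eqref{big} is attained. By \eqref{lin}, this step leads to
\[
x'=\Pi x-\frac{\langle a_i,\Pi x\rangle}{q}\,a_i+o(s).
\]
Here $|\langle a_i,\Pi x\rangle|$ is at least a fixed multiple of $\|\Pi x\|$. Since $q\ge2$ and all $g_{ij}\ne0$, we obtain, for small $s$,
\[
\|\Pi x'\|\ge\tfrac13\|\Pi x\|,\qquad R(x')\ge c'\|\Pi x\|,\qquad \|x'\|\le(1-c')\|\Pi x\|,
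\]
where $c'>0$ depends only on $h'(0)$ and $q$. Taking $\lambda\le\min\{c',\frac13\}$, we have $x'\in\mathscr K$. So cycles can be repeated, and their starting points tend to $0$. Every iterate of the cycle has norm at least $\frac13\|\Pi x\|$.

Choose $t$ so small that cycles with windows of length $2$ can be started at $x_0$. Now let $W$ be arbitrary. Following finitely many of those cycles, the method reaches, with positive probability, a point of $\mathscr K$ as close to $0$ as we wish. From there use windows of length $W$. We may assume that each cycle has at least as many windows as it has steps in its second phase. The next $k$ steps then meet at most $k/W+1$ cycles and include at most $(\beta+2)(k/W+1)$ prescribed steps. By \eqref{steer},
\[
\liminf_{k\to\infty}\big(\E\|x_k\|^2\big)^{1/k}\ge(1-\rho)\bigg[9\binom m\beta^{\beta+2}\bigg]^{-1/W}.
\]
Letting $W\to\infty$ proves the theorem.
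\end{proof}

For $\beta\le N/2$ we have $\rho=\beta\pi_1/(N-\beta+1)\le2\beta\pi_1/N$. Combining Theorem \ref{generic} with Remark \ref{rem}(1) gives a two-sided estimate.

\begin{coroll}\label{two}
Let $f_i(x)=\langle a_i,x-x^*\rangle^{p_i}$ satisfy Assumption \ref{A2}, and let $\sigma$ be as in Remark \ref{rem}. If $\beta\le N/2$ and $x_0$ is as in Theorem \ref{generic}, then all limit points of $(\E\|x_k-x^*\|^2)^{1/k}$ lie in
\[
\Big[\,1-2\beta\,\frac{\pi_1}{N},\ \ 1-\frac{\sigma^2}{q}\,\frac{\pi_1}{N}\,\Big],
\qquad\text{where}\quad\frac{\pi_1}{N}=\frac1m\prod_{j=1}^{\beta-1}\frac{N-j}{m-j}\le\frac1m\Big(\frac Nm\Big)^{\beta-1}.
\]
\end{coroll}

\begin{remark}
Suppose that half of the equations are simple and half are double, with $m\ge200$. For $\beta=1$ the asymptotic factor is at most $1-\sigma^2/(2m)$. For $\beta=50$ it is at least $1-2\cdot10^{-13}/m$. Theorem \ref{generic} does not involve the $w_i$, so no fixed rescaling of the equations removes this loss. Some condition on the $g_{ij}$ is needed: if the $a_i$ are orthogonal, a linear equation that has been solved once stays solved and no longer competes.
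\end{remark}

\subsection{Lower bound II: sharpness of the iteration bound}

Fix $\alpha>0$ and suppose that $|I_l|\ge\max\{3,\alpha m\}$ for every $l$. Let $a_1,\dots,a_m\in\R^m$ be unit vectors with $\langle a_i,a_j\rangle=-\gamma$ for $i\ne j$, where $\gamma=1/(2m)$. They exist because the prescribed Gram matrix has the positive eigenvalues $1+\gamma$ and $\frac12+\gamma$. Define $f$ and $x_0$ by
\begin{equation}\label{hard}
f_i(x)=\begin{cases}\langle a_i,x\rangle,&p_i=1,\\ |\langle a_i,x\rangle|^{p_i},&p_i>1,\end{cases}
\qquad\langle a_i,x_0\rangle=\frac1m .
\end{equation}
Assumption \ref{A1} holds on the unit ball with $\eta=0$, $\mu=1/q$ and $\kappa^2=2m$. Put $\pi_l^+=\binom{N_l+1}{\beta}/\binom m\beta$ if $q_r=1$ and $l<r$, and $\pi_l^+=\pi_l$ otherwise.

In this subsection all constants depend only on $q$ and $\alpha$. We assume that $L=\log(1/\varepsilon)\ge C_0\log^2m$ with $C_0$ large, and we consider only the first $k^*$ steps, where $k^*\le(mL)^r$. Define
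\[
\nu=\frac1{12rq},\qquad t_s=\varepsilon^{1/2+s\nu}\quad(0\le s\le3r).
\]
For $C_0$ large, the ratio $t_s/t_{s+1}=e^{\nu L}$ exceeds any given constant times $(mL)^r$.

Let $u_i=\langle a_i,x\rangle$. A step on $i$ subtracts $u_i/p_i$ from the $i$th entry of $u$ and adds $\gamma u_i/p_i$ to every other entry. So $u$ remains nonnegative. The value of $u_i$ before the step is called its \emph{size}. An \emph{$l$-step} is a step on $I_l$ whose size lies in $[t_{3l},t_{3l-3}]$.

Let $s_l=\lceil|I_l|/2\rceil\ge2$, and let $Y_l$ be the sum of the $s_l$ smallest entries of $u$ in $I_l$. With $\xi=\alpha/8$ we have $(s_l-1)\gamma\ge s_l\gamma/2\ge\xi$. Therefore
\begin{equation}\label{refill}
Y_l\ge\xi v/q\quad\text{for every $l$, immediately after any step of size $v$.}
\end{equation}

\begin{lem}\label{cross}
There is a constant $c_1\in(0,1]$ such that, if $Y_l\ge t_{3l-2}$ at some time and $Y_l<t_{3l-1}$ at a later time, then at least $c_1mL$ of the steps in between are $l$-steps.
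\end{lem}

\begin{proof}
Shorten the interval so that it ends when $Y_l$ first falls below $t_{3l-1}$, and begins at the last earlier time with $Y_l\ge t_{3l-2}$. By \eqref{refill}, all its steps have size at most $qt_{3l-2}/\xi\le t_{3l-3}$. Hence the steps on $I_l$ that are not $l$-steps have total size at most $\Delta=k^*t_{3l}\le\xi t_{3l-1}/4$.

Cut the interval into nonempty blocks containing $\lfloor s_l/2\rfloor$ $l$-steps each, except that the last may contain fewer. In a given block, let $Y_l$ go from $Y$ to $Y'$, and let $\Lambda$ be the total amount subtracted by the $l$-steps. Consider the $s_l$ entries of $I_l$ that are smallest at the end. Their sum was at least $Y$ at the start, so $Y'\ge Y-\Lambda-\Delta$. At least $s_l/2$ of them were not used by an $l$-step, and each of these received at least $\gamma\Lambda$. So $Y'\ge\xi\Lambda-\Delta$. Eliminating $\Lambda$ and using $Y\ge t_{3l-1}$, we find
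\[
Y'\ge\frac{\xi Y}{1+\xi}-\Delta\ge\frac{\xi Y}4 .
\]
There are thus at least $\nu L/\log(4/\xi)$ blocks. Since $\lfloor s_l/2\rfloor\ge\alpha m/6$, the lemma follows.
\end{proof}

Let $e$ denote the most recently selected index of multiplicity one. If there is none, $\{e\}$ is read as the empty set. For $l<r$, call a sample \emph{$l$-special} if it lies in $I_1\cup\dots\cup I_l\cup\{e\}$. Given the past, this has probability at most $\pi_l^+$.

\begin{lem}\label{block}
With probability at least $\frac34$, the following holds for all $l<r$. If the later of two $l$-steps has a sample that is not $l$-special, then $Y_{l+1}<t_{3l+2}$ at some time between them.
\end{lem}

\begin{proof}
Fix $l$, and put $t=t_{3r}$, $Q=q_{l+1}$, $\omega=\gamma/q$ and $n_0=\lfloor L/(8\log(1/\omega))\rfloor$. For $C_0$ large, $n_0>q$. Call a step \emph{strong} if its size is at least $t$. Call it \emph{weak} if it is on an index of $J_{l+1}$ whose residual is less than $t^Q$. No step is both.

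Suppose that $Y_{l+1}\ge t_{3l+2}$. Then at least $\alpha m/2$ entries in $I_{l+1}$ are at least $t_{3l+2}/m\ge t$. Each of them has a larger residual than any index that would give a weak step. By \eqref{mono}, a weak step is at most $2/\alpha$ times as likely as a strong one. Consider the subsequence of weak and strong steps taken from points with $Y_{l+1}\ge t_{3l+2}$. Given the earlier terms, each term is weak with probability at most $2/(2+\alpha)$. The probability that $n_0$ consecutive terms are weak is therefore at most
\[
(mL)^r\Big(\frac2{2+\alpha}\Big)^{n_0}\le\frac1{4r},
\]
where we used $L\ge C_0\log^2m$. We exclude this event for each $l$.

Let $V$ be the smallest residual in $J_{l+1}\setminus\{e\}$. After a strong step, $V\ge(\omega t)^Q$. A step on $e$, or outside $J_{l+1}$, does not decrease $V$. A step on $i\in J_{l+1}\setminus\{e\}$ with residual $\varphi\ge V$ replaces $V$ by at least $\min\{V,\omega\varphi\}$. Indeed, if $p_i>1$, the new residual of $i$ is $(1-1/p_i)^{p_i}\varphi\ge\varphi/4\ge\omega\varphi$. If $p_i=1$, then $i$ becomes the new $e$, and the old $e$ has residual at least $\gamma\varphi$.

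Consequently, as long as fewer than $n_0$ weak steps have occurred since the last strong step,
\[
V\ge\omega^{q+n_0}t^Q>\varepsilon^{1/4}\,\varepsilon^{Q/2+1/4}\ge\varepsilon^{q_l/2}.
\]
The residual used by an $l$-step is at most $t_0^{q_l}=\varepsilon^{q_l/2}$. So at such a time an $l$-step requires an $l$-special sample.

Finally, the earlier of the two $l$-steps is strong. If $Y_{l+1}\ge t_{3l+2}$ at all times between them, the weak steps since the last strong step are consecutive terms of the subsequence. There are then fewer than $n_0$ of them, and the later sample must be $l$-special.
\end{proof}

\begin{thm}\label{sharp}
There are $c,C_0>0$, depending only on $q$ and $\alpha$, such that the following holds for the system \eqref{hard}. For every $1\le\beta\le m$ and every $\varepsilon$ with $L=\log(1/\varepsilon)\ge C_0\log^2m$, with probability at least $\frac12$,
\[
K_\varepsilon\ge c\min_{1\le l\le r}\frac{(mL)^l}{\pi_l^+}.
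\]
\end{thm}

\begin{proof}
Let $c=(c_1/2)^q/(8q)$, and let $k^*$ be the integer part of the asserted bound. Then $k^*\le c(mL)^r$. For $l<r$, let $F_l$ be the number of $l$-special samples among the first $k^*$. Since $\E F_l\le\pi_l^+k^*\le c(mL)^l$, Markov's inequality shows that, with probability at least $\frac34$,
\[
F_l\le4rc(mL)^l\le\tfrac12(c_1mL/2)^l\qquad\text{for all } l<r.
\]
Assume this event and the event of Lemma \ref{block}. It suffices to derive a contradiction from $K_\varepsilon\le k^*$.

Let $M_l$ be the number of $l$-steps among the first $k^*$ steps. Initially $Y_1\ge\alpha/2\ge t_1$, and at time $K_\varepsilon$ we have $Y_1\le m\varepsilon<t_2$. Lemma \ref{cross} gives $M_1\ge c_1mL$.

For $l<r$, \eqref{refill} shows that $Y_{l+1}\ge\xi t_{3l}/q\ge t_{3l+1}$ after every $l$-step. By Lemma \ref{block}, $Y_{l+1}$ falls below $t_{3l+2}$ before the next $l$-step, unless that step has an $l$-special sample. Applying Lemma \ref{cross} to each of these disjoint intervals, we obtain
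\[
M_{l+1}\ge c_1mL\,(M_l-F_l-1).
\]
For $C_0$ large, induction gives $M_l\ge2(c_1mL/2)^l$ for all $l$. Thus $M_r>k^*$, which is impossible.
\end{proof}

Since $\pi_l^+\le2\pi_l$ when $\beta\le N_l/2$, Theorems \ref{upper} and \ref{sharp} give the following.

\begin{coroll}\label{stairs}
For the system \eqref{hard} and $L\ge C_0\log^2m$, suppose that $q_r>1$ or $\beta\le N_1/2$. Then
\[
\E K_\varepsilon=\Theta\Big(\min_{1\le l\le r}\frac{(mL)^l}{\pi_l}\Big),
\]
with constants depending only on $q$ and $\alpha$. For fixed $m$ and any fixed $\beta$, let $\ell$ be the number of distinct values among the $\beta$ largest multiplicities. Then $\E K_\varepsilon=\Theta(\log^{\ell}(1/\varepsilon))$ as $\varepsilon\to0$, except possibly when $q_r=1$ and $\beta=N_l+1$ for some $l$.
\end{coroll}

\begin{remark}
Take equally many simple and double equations and $\beta\le\sqrt m$. Then $\pi_1$ and $\pi_1^+$ have order $2^{-\beta}$, so on \eqref{hard} the NSKM method needs $\Theta(\min\{2^\beta,mL\})$ times as many iterations as uniform selection. The exponential loss thus saturates at the factor $m\log(1/\varepsilon)$.
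\end{remark}

\section{Two test problems}\label{s4}

We apply the results to the two problems used in \cite{ZBLW}, translated so that $x^*=0$.

\medskip\noindent\textbf{Problem 1.} Here $f_i(x)=(e^{x_i}-1)^2$. These functions are convex on the ball of radius $\frac12$, where Assumption \ref{A1} holds with all $p_i=2$. Since $\pi_1=1$, \eqref{linear} gives local linear convergence for every $\beta$, although the Jacobian vanishes at the solution.

\medskip\noindent\textbf{Problem 2.} Let $n\ge6$ be even, and group the unknowns into pairs $(y_j,z_j)$, $1\le j\le n/2$. The chained Powell system consists of the functions
\[
y_j+10z_j,\qquad\sqrt5\,(y_{j+1}-z_{j+1}),\qquad(z_j-2y_{j+1})^2,\qquad\sqrt{10}\,(y_j-z_{j+1})^2,
\]
for $1\le j<n/2$. Its only solution is $0$, and Assumption \ref{A1} holds with $r=2$ and $N_1=m/2$. By Theorem \ref{upper}, convergence is linear for $\beta\le m/2$, and $\E K_\varepsilon=O(\log^2(1/\varepsilon))$ for every $\beta$. This sparse system does not satisfy Assumption \ref{A2}, but it also loses linear convergence under full greed. Let $\Pi$ now be the orthogonal projector onto the two-dimensional null space of the linear equations.

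\begin{thm}
For Problem 2 with $\beta=m$, every sufficiently small $x_0$ with $\Pi x_0\ne0$ gives $K_\varepsilon=\Theta(\log^2(1/\varepsilon))$.
\end{thm}

\begin{proof}
Only the lower bound remains. Linear steps preserve $\Pi x$. Suppose that a quadratic equation is selected at a point $x$ of small norm $\delta>0$. All linear residuals are then $O(\delta^2)$. So $x=\Pi x+O(\delta^2)$, and every inner pair, that is, every pair with $1<j<n/2$, is $O(\delta^2)$. Since the solution is unique, the selected residual is at least a constant times $\delta^2$. The step therefore has length between $c\delta$ and $\delta/2$. It reduces $\|x\|$ by a fixed factor and retains at least a third of $\|\Pi x\|$.

This step changes one coordinate in each of two adjacent pairs, at least one of which is inner. That pair now has norm of order $\delta$, and its direction is within $O(\delta)$ of a coordinate axis. The only linear steps that affect it are the projections onto the lines $y+10z=0$ and $y=z$. Neither line is perpendicular to an axis or to the other line. So each projection retains a fixed fraction of the norm of the pair. The pair must again be $O(\delta^2)$ at the next quadratic step, and hence at least $c\log(1/\delta)$ linear steps come first.

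It follows that the $j$th quadratic step is separated from the next by at least $c'j$ linear steps. Reaching accuracy $\varepsilon$ requires at least $\log_3(\|\Pi x_0\|/\varepsilon)$ quadratic steps. Summing over $j$ completes the proof.
\end{proof}

\section{Conclusions}\label{s5}

Under Assumption \ref{A1}, multiple roots are compatible with linear convergence of the NSKM method for every sample size, provided that all multiplicities agree. When they differ, the sample size enters through the probabilities $\pi_l$ and the iteration count obeys \eqref{law}. This bound is attained by a well-conditioned system, and its exponential dependence on $\beta$ appears in the mean square rate of almost every square system of the form $f_i=h_i^{p_i}$. Selecting by $|f_i|/\|\nabla f_i\|$ avoids the loss.

Some gaps remain. The two sides of Corollary \ref{two} differ by the factor $2q\beta/\sigma^2$ in their distance from one. Theorem \ref{generic} concerns the mean square error and does not give an almost sure rate. Finally, Corollary \ref{stairs} leaves the exponent undecided at $\beta=N_l+1$ when simple equations are present.

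\end{document}
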